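# Environment Abstractions of Network-Size-Independent Order: Sharp Bounds for Interconnected Systems with a Stability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstracted model reduction reduces a subsystem while it is connected to a low-order model of the rest of the network, its environment. This paper shows when such a low-order model must exist. We consider linear time-invariant networks whose subsystems have order at most $n$ and whose generalized stability margin is at least $b\in(0,\frac12]$. The number of subsystems, the topology and the pole locations are arbitrary. Every such environment with at most $d$ normalized inputs and outputs has a stable approximation, with $\mathcal H_\infty$-error $\varepsilon$, whose order is bounded in terms of $n$, $b$, $d$ and $\varepsilon$ alone. For fixed $b$ and $d$, the worst-case order is
$$n^{(1+o(1))\log(1/\varepsilon)/(4\operatorname{artanh}b)}\qquad(n\to\infty,\ \varepsilon\to0).$$
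Most environments are much simpler. Suppose that the complete network has margin $b$, its subsystems have at most $d$ inputs and outputs, and all environments are stable. Then the interface dynamics of all environments can be approximated to normalized accuracy $\varepsilon$ with a total order of $O(d^2/(b\varepsilon))$ times the order of the network. This is optimal for $d=1$. Finally, for strictly contractive subsystems with a contractive interconnection, the abstraction can be a network of boundedly many of the original subsystems.

**Index Terms:** Model reduction, interconnected systems, environment abstraction, stability margin, rational approximation.

## I. Introduction

Large engineering models are usually assembled from subsystem models, and it is convenient to reduce them one subsystem at a time. Which dynamics of a subsystem matter depends on what it is connected to. Structure-preserving methods therefore work with the closed loop [2], [3], at a cost that is set by the order of the whole network.

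Poort, Janssen, Besselink, Fey and van de Wouw [1] proposed to avoid this cost by replacing the environment of the subsystem with a low-order *abstraction*. Building on [4], they derived accuracy requirements on the abstraction and the reduction that guarantee a stable and accurate result. Accuracy requirements for subsystems have also been used to reduce power systems [5]. These results say how accurate an abstraction should be, but not whether an accurate abstraction of low order exists. In [1], that is observed on a benchmark. The question decides whether the framework scales: in a network of $k$ subsystems of order $n$, each of the $k$ environments can have order $(k-1)n$.

Existing theory does not settle it. Error bounds for network reduction are stated in terms of quantities computed from the given model [3], [6], [7]. A priori decay estimates for Hankel singular values need information on the location of the poles [8], [9]. Keeping only nearby subsystems [10] can be justified by the decay of inverses of sparse matrices [11], but this needs a bound on the number of neighbours. To our knowledge, no size-independent order bound was available for heterogeneous subsystems with arbitrary poles and arbitrary coupling.

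Our first and main contribution is such a bound, for networks with a given stability margin and subsystems of bounded order (Theorem 1). We also construct networks that match it (Theorem 4). Together, these results determine the exponent of the worst-case order asymptotically, including its constant (Corollary 1).

Second, we show that for strictly contractive subsystems and a contractive interconnection, the abstraction can keep the network structure. It then consists of a bounded number of the original subsystems, with a new static interconnection (Theorem 2).

Finally, we treat all $k$ environments together, assuming that they are stable. For fixed margin, port dimension and normalized accuracy, their interface dynamics need a total order that is linear in the order of the network (Theorem 3). The dependence on the margin and the accuracy is optimal (Theorem 5).

The closest earlier ideas come from other fields. Feischl [12] expands inverses in polynomials to bound, independently of the dimension, how much nested Galerkin solutions can change. Høyer, Neerbek and Shi [13] show that $t$ quantum queries can search an ordered list of length at most $e^{O(t)}$. Lemma 4 is a statement of this type about frequency responses. Other borrowed tools are credited where they are used.

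Section II states the problem. Section III constructs the abstraction, and Section IV bounds the total order. Section V gives the worst-case networks, and Section VI concludes.

*Notation:* The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $A^H$ is the conjugate transpose of $A$. The proper, stable, real rational matrices form the set $\mathcal{RH}_\infty$. The order $\deg F$ is the McMillan degree. We use $z=(1-s)/(1+s)$ to identify the right half-plane with the unit disc, and the extended imaginary axis with the unit circle $\mathbb T$. The supremum of $\|F\|$ on $\mathbb T$ is $\|F\|_\infty$. The symbols $c,c_1,c_2$ denote absolute constants, and $c$ may change between occurrences.

## II. Problem setting

### A. Network representation

Let $\Sigma_1,\dots,\Sigma_k$ be proper real rational transfer matrices of any dimensions. They need not be stable. Put $\Sigma_B=\operatorname{diag}(\Sigma_1,\dots,\Sigma_k)$. The inputs $u$ and outputs $y$ are coupled by $u=Ky$, where $K$ is a real constant matrix. The closed loop is described by
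$$\Pi=\begin{bmatrix}I\\ \Sigma_B\end{bmatrix}(I-K\Sigma_B)^{-1}\begin{bmatrix}I&-K\end{bmatrix}.\tag{1}$$
This is the projection onto the graph of $\Sigma_B$ along the subspace $\mathcal K=\{(u,y):u=Ky\}$. We call $(u_l,y_l)$ block $l$ of the vector $(u,y)$.

**Definition 1.** The network *has margin* $b$ if it is well-posed, $\Pi\in\mathcal{RH}_\infty$ and $\|\Pi\|_\infty\le1/b$.

Thus $b$ is a lower bound on the generalized stability margin of robust control [17]. Throughout, we take
$$0<b\le\tfrac12,\qquad \theta=\frac{1-b}{1+b}\in[\tfrac13,1).$$
A network with a larger margin also has margin $\frac12$. If the subsystems are stable, the small-gain theorem gives
$$\|\Sigma_B\|_\infty\le\sqrt\theta,\quad\|K\|\le\sqrt\theta\quad\Longrightarrow\quad\|\Pi\|_\infty\le\frac{1+\theta}{1-\theta}=\frac1b.\tag{2}$$

**Definition 2.** For integers $n,d\ge1$, the class $\mathbb E(n,b,d)$ consists of all environments
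$$E=K_{11}+K_{12}\Sigma_B(I-K\Sigma_B)^{-1}K_{21}\tag{3}$$
with real constant $K_{11},K_{12},K_{21}$ such that:

1. the network has margin $b$, and $\deg\Sigma_l\le n$ for all $l$;
2. $E$ has at most $d$ inputs and at most $d$ outputs, and $\|K_{12}\|,\|K_{21}\|\le1$.

The number $k$ is unrestricted. The normalization of $K_{12}$ and $K_{21}$ fixes the unit in which errors are measured. We have $E=K_{11}+C\Pi B$ with $C=[\,O\ \ K_{12}]$ and $B=[K_{21}^\top\ \ O\,]^\top$.

An *$\varepsilon$-abstraction* of $E$ is a model $\hat E\in\mathcal{RH}_\infty$ with $\|E-\hat E\|_\infty\le\varepsilon$.

### B. The role of the abstraction

In [1], a system $\Sigma$ is connected to the interface block $E_{22}$ of its environment and is replaced by a reduced model $\hat\Sigma$. Put
$$M=\Sigma(I-E_{22}\Sigma)^{-1},\qquad M_a=\Sigma(I-\hat E_{22}\Sigma)^{-1},$$
and define $\hat M$ and $\hat M_a$ in the same way with $\hat\Sigma$. The error of the reduced interconnection is $E_{12}(\hat M-M)E_{21}$. Abstracted reduction controls $e_a=\|\hat M_a-M_a\|_\infty$ in place of $e=\|\hat M-M\|_\infty$. We set an error equal to $\infty$ if its loop is ill-posed or unstable.

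The following elementary variant of the analysis in [1] shows that one abstraction of moderate accuracy serves all reduced orders and all small target errors.

**Lemma 1.** Let $E_{22},\hat E_{22}\in\mathcal{RH}_\infty$, and let $M$ be well-posed and stable with $\|M\|_\infty\le\gamma$. Let $\|\hat E_{22}-E_{22}\|_\infty\le\eta/\gamma$ with $\eta\le\frac1{10}$. If $\min(e,e_a)\le\gamma$, then both errors are finite and $|e-e_a|\le5\eta e_a$.

*Proof.* Put $\Lambda=\hat E_{22}-E_{22}$. By the small-gain theorem, $M_a=M(I-\Lambda M)^{-1}$ is stable with norm at most $\frac{10}9\gamma$.

If $e\le\gamma$, then $\|\hat M\|_\infty\le2\gamma$, and $\hat M_a=(I-\hat M\Lambda)^{-1}\hat M$ is well-posed and stable. If $e_a\le\gamma$, then $\|\hat M_a\|_\infty\le\frac{19}9\gamma$, and $\hat M=(I+\hat M_a\Lambda)^{-1}\hat M_a$ is well-posed and stable with norm at most $3\gamma$. In both cases, the identity
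$$\hat M-M=(I-\hat M\Lambda)(\hat M_a-M_a)(I-\Lambda M)$$
gives $|e-e_a|\le(4\eta+3\eta^2)e_a$. ∎

### C. Problem statement

We ask two questions.

1. What is the least $R(\varepsilon,n,b,d)$ such that every $E\in\mathbb E(n,b,d)$ has an $\varepsilon$-abstraction of at most that order? Since $k$ is unbounded, it is not clear in advance that $R$ is finite.
2. What total order is needed to abstract the environments of all subsystems of one network?

## III. Abstractions of size-independent order

We first approximate the closed loop by a polynomial in the subsystems. We then show that the resulting internal responses are nearly constant on boundedly many frequency bands. Finally, we turn these bands into a stable rational model. Sections III-A to III-D concern an environment $E\in\mathbb E(n,b,d)$.

### A. Polynomial approximation of the closed loop

The subsystem orders enter only through the following matrix version of a classical length bound (see [19] for the scalar case).

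**Lemma 2.** Every $F\in\mathcal{RH}_\infty$ satisfies $\int_{\mathbb T}\|F'(z)\|_*\,|dz|\le2\pi\deg F\,\|F\|_\infty$.

*Proof.* The integral does not depend on the parametrization, so we use the variable $s$. For a balanced realization $(A_0,B_0,C_0,D_0)$,
$$\|F'(i\omega)\|_*\le\|C_0(i\omega I-A_0)^{-1}\|_F\,\|(i\omega I-A_0)^{-1}B_0\|_F.$$
By the Cauchy–Schwarz inequality, the integral is at most $2\pi$ times the sum of the Hankel singular values. Each of these is at most $\|F\|_\infty$. ∎

Stack the normalized right coprime factors of $\Sigma_l$ into $G_l\in\mathcal{RH}_\infty$. Then $\deg G_l\le n$, $G_l^HG_l=I$ on $\mathbb T$, and the columns of $G_l$ span the graph of $\Sigma_l$ [18, Ch. 13]. Let $P_l=G_lG_l^H$ on $\mathbb T$, and let $P$ act as $P_l$ on block $l$. Let $Q$ be the constant orthogonal projection onto $\mathcal K^\perp$.

The next lemma uses Chebyshev approximation of an inverse, as in [11].

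**Lemma 3.** For each integer $T\ge1$ there are real numbers $\alpha_1,\dots,\alpha_T$ with $\sum_t|\alpha_t|\le8^T$ such that $\Pi_T=\sum_t\alpha_t(PQ)^t$ satisfies
$$\|\Pi-\Pi_T\|_\infty\le2\theta^T/b,\qquad\|\Pi_T\|_\infty\le2/b.$$

*Proof.* The identities $\Pi Q=\Pi$, $Q\Pi=Q$, $\Pi P=P$ and $P\Pi=\Pi$ follow from (1) away from the poles of $\Sigma_B$. By continuity they hold on all of $\mathbb T$. For $v=Qv$,
$$\|v\|^2=\langle\Pi v,v\rangle=\langle\Pi v,Pv\rangle\le\|v\|\,\|Pv\|/b.$$
Hence $A=QPQ$, restricted to $\mathcal K^\perp$, has its spectrum in $[b^2,1]$.

Let $\rho$ be the Chebyshev polynomial of degree $T$ for $[b^2,1]$, scaled so that $\rho(0)=1$. On this interval,
$$|\rho|\le\frac2{\theta^T+\theta^{-T}}\le\min(1,2\theta^T).$$
Write $1-\rho(x)=\sum_t\alpha_tx^t$. Since $\Pi A^t=(PQ)^t$ for $t\ge1$, we get $\Pi-\Pi_T=\Pi\rho(A)Q$. Both norm bounds follow.

The roots of $\rho$ are $x_i=b^2+(1-b^2)u_i\in[u_i,1]$, where the $u_i$ are the Chebyshev nodes of $[0,1]$. Their product is $\prod_iu_i=2\cdot4^{-T}$. Therefore $\sum_t|\alpha_t|\le\prod_i(1+1/x_i)\le8^T$. ∎

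### B. Counting frequency bands

Call a function $D=\operatorname{diag}(D_l)$ on $\mathbb T$ *admissible* if $\|D\|_\infty\le1$ and there are nonatomic measures $\lambda_l$ of mass at most $2\pi n$ such that
$$\|D_l(z)-D_l(w)\|^2\le2\lambda_l(J)\quad\text{whenever $z,w$ lie in an arc $J$.}$$
The projection $P$ is admissible with $\lambda_l(J)=\int_J\|G_l'\|\,|dz|$. This follows from Lemma 2 and the bound
$$\|P_l(z)-P_l(w)\|\le\min\bigl(1,\,2\|G_l(z)-G_l(w)\|\bigr).\tag{4}$$
Similarly, if $\Sigma_B$ is stable and $\|\Sigma_B\|_\infty\le1$, then $\Sigma_B$ is admissible with $\lambda_l(J)=\int_J\|\Sigma_l'\|\,|dz|$.

For a constant matrix $v$ with block rows $v_l$, put $\mu_v=\sum_l\|v_l\|_F^2\lambda_l$. Then
$$\mu_v(\mathbb T)\le2\pi n\|v\|_F^2,\qquad\|(D(z)-D(w))v\|_F^2\le2\mu_v(J)\quad(z,w\in J).\tag{5}$$
The mass of $\mu_v$ does not depend on $k$, which is the source of the size independence.

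A *step function* is constant on each of finitely many half-open intervals, its pieces, that partition $\mathbb T\cong[0,2\pi)$.

**Lemma 4.** Let $D$ be admissible, let $L_1,\dots,L_t$ be constant contractions, and let $\|L_0\|_F\le1$. Put $x=L_tDL_{t-1}\cdots L_1DL_0$. For every $\delta\in(0,1]$ there is a step function with at most $(c_1n)^t\delta^{-3}$ pieces that is uniformly within $\delta$ of $x$ in the Frobenius norm. Its values can be taken in the Frobenius unit ball.

*Proof.* The case $t=0$ is trivial, and multiplication by a constant contraction preserves the property. Suppose that $\|x\|_F\le1$ on $\mathbb T$, and that $x$ has such approximations with at most $\Gamma\delta^{-3}$ pieces for all $\delta\in(0,1]$, where $\Gamma\ge1$. It suffices to prove the same for $Dx$ with $c_1n\Gamma$ in place of $\Gamma$. We use a dyadic decomposition familiar from the theory of $p$-variation [14].

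Let $x_0=0$. For $i\ge1$, let $x_i$ be a step function within $2^{-i}$ of $x$ with at most $\Gamma8^i$ pieces. Then $y_i=x_i-x_{i-1}$ has at most $2\Gamma8^i$ pieces and norm at most $3\cdot2^{-i}$.

Given $\delta$, let $h$ be the least integer with $2^{-h}\le\delta/2$. Then $2^h<4/\delta$, and $Dx$ is within $\delta/2$ of $\sum_{i=1}^hDy_i$. Put $\delta_i=\frac\delta8(\frac34)^{h-i}$, so that $\sum_{i=1}^h\delta_i\le\delta/2$.

Consider a piece of $y_i$ with value $v$. By (5), it can be cut into at most $1+36\pi n4^{-i}\delta_i^{-2}$ intervals with $\mu_v\le\delta_i^2/2$. On each of these, $Dv$ is within $\delta_i$ of a constant. Adding the resulting step functions over $i$ approximates $Dx$ within $\delta$. The number of pieces is at most
$$\sum_{i=1}^h2\Gamma8^i\Bigl(1+\frac{36\pi n}{4^i\delta_i^2}\Bigr)\le\frac{16}7\Gamma8^h+72\pi n\Gamma\,\frac{64\cdot2^h}{\delta^2}\sum_{i=1}^h\Bigl(\frac89\Bigr)^{h-i}\le c_1n\Gamma\delta^{-3}.$$
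Finally, projecting the values onto the unit ball does not increase the error. ∎

### C. From frequency bands to a stable model

The bands may have widely different lengths. A rational function of low order cannot take very different values on the two sides of a very short cluster of bands. We must therefore compare some bands that are not adjacent.

Let $X\subset\mathbb T$ have $N\ge3$ points. Its *cells* are the closed arcs between consecutive points. A point $\zeta$ of the open disc *sees* a cell if the cell has harmonic measure at least $\frac16$ from $\zeta$. Two points of $\mathbb T$ are *linked* if they lie in cells seen from a common $\zeta$.

The next lemma is a Möbius-invariant form of inverse-distance weighting [15].

**Lemma 5.** Let $f$ be a continuous matrix function on $\mathbb T$ with at most $d$ columns. Suppose that $\|f(z)-f(w)\|\le\eta$ for all linked $z,w$. For each integer $\kappa\ge1$ there is a complex rational $g$ without poles on $\mathbb T$ such that
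$$\deg g\le2d\kappa N,\qquad\|f-g\|_\infty\le\eta+2\|f\|_\infty N^32^{-\kappa}.$$

*Proof.* For a three-point set $\tau\subset X$, let $\zeta_\tau$ be the point from which each of the three arcs determined by $\tau$ has harmonic measure $\frac13$. Choose $w_\tau$ in a cell seen from $\zeta_\tau$, or arbitrarily in $\mathbb T$ if there is no such cell. On $\mathbb T$, define
$$W_\tau(z)=\prod_{\{x,y\}\subset\tau}|x-y|^\kappa\prod_{x\in X\setminus\tau}|z-x|^{2\kappa},\qquad g=\frac{\sum_\tau W_\tau f(w_\tau)}{\sum_\tau W_\tau}.$$
Each $W_\tau$ is a trigonometric polynomial of degree at most $\kappa N$, and their sum is positive on $\mathbb T$. Hence each column of $g$ has order at most $2\kappa N$.

Fix $z\in\mathbb T\setminus X$, lying in the cell $J$. The map $\xi(x)=i(z+x)/(z-x)$ sends the disc to the upper half-plane and $z$ to $\infty$. It satisfies
$$|\xi(x)-\xi(y)|=\frac{2|x-y|}{|z-x|\,|z-y|}.$$
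Write $\xi(\tau)=\{u<t<v\}$ and $V_\tau=(t-u)(v-t)(v-u)$. Then $W_\tau(z)$ equals $V_\tau^\kappa$ times a positive factor that does not depend on $\tau$.

We claim that $\zeta_\tau$ sees $J$ whenever $V_\tau\ge\frac12\max_{\tau'}V_{\tau'}$. Let $\alpha$ and $\beta$ be the smallest and largest points of $\xi(X)$, so that $\xi(J)$ is the complement of $(\alpha,\beta)$. Each factor of $V_\tau$ is at most the corresponding factor for the triple $\{\alpha,t,\beta\}$. It follows that
$$t-u\ge\tfrac12(t-\alpha),\qquad v-t\ge\tfrac12(\beta-t).$$
Now apply the automorphism $x\mapsto1/(t-x)$ of the half-plane. The point $\zeta_\tau$ becomes the apex of the equilateral triangle over $[-\frac1{v-t},\frac1{t-u}]$. The cell $J$ becomes $[-\frac1{\beta-t},\frac1{t-\alpha}]$, a subinterval with at least half the length.

After rescaling, the base is $[-1,1]$, the apex is $i\sqrt3$, and the subinterval contains $[-a,1-a]$ for some $a\in[0,1]$. By concavity of the arctangent, it subtends an angle of at least
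$$\arctan\frac a{\sqrt3}+\arctan\frac{1-a}{\sqrt3}\ge\frac\pi6.$$
Harmonic measure is this angle divided by $\pi$, which proves the claim.

For these triples, $z$ and $w_\tau$ are linked. The remaining triples have total normalized weight at most $N^32^{-\kappa}$. This proves the error bound off $X$, and continuity extends it to $X$. ∎

Analyticity of the subsystems supplies the hypothesis of Lemma 5. The argument is a quantitative form of Lindelöf's principle.

**Lemma 6.** Let $\|v\|_F\le1$, and let $\mu_v$ be formed from the $G_l$. If every cell has $\mu_v$-measure at most $\delta^6/32$, then $\|(P(z)-P(w))v\|_F\le4\delta$ for all linked $z,w$.

*Proof.* Let $\zeta$ see a cell $J$ containing $z$ and a cell containing $w$. The function $\log(\frac12\|G_l(\cdot)-G_l(z)\|)$ is subharmonic and nonpositive in the disc. On $J$ it is at most $\log(\frac12\lambda_l(J))$. The Poisson inequality gives
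$$\|G_l(\zeta)-G_l(z)\|^6\le32\lambda_l(J).$$
By Hölder's inequality,
$$\sum_l\|v_l\|_F^2\,\|G_l(\zeta)-G_l(z)\|^2\le(32\mu_v(J))^{1/3}\le\delta^2.$$
The same bound holds for $w$. The triangle inequality and (4) finish the proof. ∎

Stability is restored by a standard use of Nehari's theorem.

**Lemma 7.** Let $E\in\mathcal{RH}_\infty$, and let $g$ be complex rational with $\|E-g\|_\infty\le\varepsilon$. Then $E$ has a $2\varepsilon$-abstraction of order at most $2\deg g$.

*Proof.* Replace $g$ by $\frac12(g(z)+\overline{g(\bar z)})$. This function is real, has at most twice the order, and obeys the same error bound. Split it into a stable part $g_s$ and a strictly proper antistable part $g_u$. Since $E-g_s$ is stable, $g_u$ is within $\varepsilon$ of $\mathcal H_\infty$.

The distance from a real antistable system to $\mathcal H_\infty$ is attained by some $g_0\in\mathcal{RH}_\infty$ of no larger order [20]. Take $\hat E=g_s+g_0$. ∎

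### D. The abstraction algorithm

**Algorithm 1.** *Size-independent abstraction*

**Input:** A network representing $E\in\mathbb E(n,b,d)$, and an integer $j\ge1$.

**Output:** An abstraction $\hat E\in\mathcal{RH}_\infty$.

1. **Expansion.** Put $f=C\Pi_{2j}B$ and $\delta=\theta^{2j}/(20j\,64^j\sqrt d)$.
2. **Internal responses.** Use Lemma 4 to approximate, within $\delta$, the functions
$$x_a=d^{-1/2}Q(PQ)^aB,\qquad y_a=d^{-1/2}(QP)^aC^\top,\qquad0\le a<j.$$
Let $\mathcal V$ be the set of values of these $2j$ step functions.
3. **Frequency grid.** For each $v\in\mathcal V$, cut $\mathbb T$ into at most $1+64\pi n\delta^{-6}$ arcs with $\mu_v\le\delta^6/32$. Let $X$ consist of all cut points and three further points, and put $N=|X|$.
4. **Blending.** Construct $g$ from $f$ and $X$ as in Lemma 5, with $\kappa=\lceil\log_2(16N^3\theta^{-2j})\rceil$.
5. **Stabilization.** Apply Lemma 7 to $K_{11}+g$.

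**Theorem 1.** Let $0<b\le\frac12$ and $E\in\mathbb E(n,b,d)$. For every integer $j\ge1$, Algorithm 1 gives $\hat E\in\mathcal{RH}_\infty$ with
$$\|E-\hat E\|_\infty\le\frac5b\,\theta^{2j},\qquad\deg\hat E\le d^6(cn)^j\log(2n).$$

*Proof.* Let $z,w$ be linked and put $\Delta=P(z)-P(w)$. Lemma 6 gives $\|\Delta v\|_F\le4\delta$ for all $v\in\mathcal V$. Since $\|\Delta\|\le1$, we obtain
$$\|\Delta x_a(w)\|_F\le5\delta,\qquad\|\Delta y_a(z)\|_F\le5\delta\qquad(a<j).\tag{6}$$
For $1\le t\le2j$, telescoping gives
$$C\bigl[(P(z)Q)^t-(P(w)Q)^t\bigr]B=\sum_{a+a'=t-1}C(P(z)Q)^a\,\Delta\,Q(P(w)Q)^{a'}B.$$
In each term, $a<j$ or $a'<j$. The matrix $\Delta$ is Hermitian, and the factors on both sides of it are contractions. Hence (6) bounds each term by $5\sqrt d\,\delta$. With the coefficient bound of Lemma 3,
$$\|f(z)-f(w)\|\le64^j\cdot2j\cdot5\sqrt d\,\delta=\frac{\theta^{2j}}2\le\frac{\theta^{2j}}{4b}.$$
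Since $\|f\|_\infty\le2/b$, Lemma 5 and the choice of $\kappa$ give $\|f-g\|_\infty\le\theta^{2j}/(2b)$. Lemma 3 then gives $\|E-K_{11}-g\|_\infty\le\frac52\theta^{2j}/b$. The error bound follows from Lemma 7.

For the order, $\theta\ge\frac13$ implies $1/\delta\le20j\,576^j\sqrt d$. Therefore
$$N\le3+2j(c_1n)^{j-1}\delta^{-3}(1+64\pi n\delta^{-6})\le d^{9/2}(c_2n)^j,$$
and $\kappa\le cj\sqrt d\log(2n)$. Lemmas 5 and 7 give $\deg\hat E\le4d\kappa N$, which is of the stated form. ∎

**Remark 1.** The subsystems need only be close to systems of order $n$. Suppose that each is within gap distance $\delta\le b/2$ of such a system. The gap between two block-diagonal systems is the largest gap between their blocks. By the robustness bounds of [17], the network of substitutes has margin $b/2$, and its closed loop differs from $\Pi$ by at most $2\delta/b^2$. Theorem 1 can then be applied to that network.

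### E. Abstraction by a small network of the same subsystems

Let $\mathbf K=\left[\begin{smallmatrix}K_{11}&K_{12}\\K_{21}&K\end{smallmatrix}\right]$, so that (3) is the lower linear fractional transformation $\mathcal F_l(\mathbf K,\Sigma_B)$. The next theorem covers uniformly strictly passive subsystems with a passive coupling, written in scattering variables.

**Theorem 2.** Let $\Sigma_l\in\mathcal{RH}_\infty$ with $\deg\Sigma_l\le n$ and $\|\Sigma_l\|_\infty\le\theta$ for all $l$, and let $\|\mathbf K\|\le1$. Let $E=\mathcal F_l(\mathbf K,\Sigma_B)$ have at most $d$ inputs and outputs, and let $0<\varepsilon<1$. Then there are a set $\mathcal S\subseteq\{1,\dots,k\}$ and a real contraction $\hat{\mathbf K}$ such that $\Sigma_{\mathcal S}=\operatorname{diag}(\Sigma_l)_{l\in\mathcal S}$ satisfies
$$\|E-\mathcal F_l(\hat{\mathbf K},\Sigma_{\mathcal S})\|_\infty\le\varepsilon,\qquad|\mathcal S|\le(2n)^{cb^{-1}\log(d/(b\varepsilon))}.$$

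*Proof.* Put $\delta=(1-\theta)\varepsilon/8$ and $U=\sum_{t\ge0}(K\Sigma_B)^tK_{21}$. Then
$$\mathbf K\begin{bmatrix}I\\\Sigma_BU\end{bmatrix}=\begin{bmatrix}E\\U\end{bmatrix}.\tag{7}$$

*Choice of frequencies.* Truncating the series after $T\le cb^{-1}\log(d/(b\varepsilon))$ terms leaves a Frobenius error of at most $\delta/2$. Apply Lemma 4 with $D=\Sigma_B$ to each retained term divided by $\sqrt d$, with accuracy $\delta/(2T\sqrt d)$. This gives a step function within $\delta$ of $U$, with values of norm at most $T\sqrt d$.

Cut each piece, with value $v$, into arcs with $\mu_v\le\delta^2$. This produces $N\le(2n)^{cb^{-1}\log(d/(b\varepsilon))}$ arcs $J$. Choose $z_J\in J$ and put $o_l(J)=\sup_{z\in J}\|\Sigma_l(z)-\Sigma_l(z_J)\|$. Since $o_l(J)\le2$ and $o_l(J)^2\le2\lambda_l(J)$,
$$\sum_lo_l(J)^2\|U_l(z_J)\|_F^2\le(\sqrt2\,\delta+2\delta)^2\le16\delta^2.\tag{8}$$

*Choice of subsystems.* Collect the real and imaginary parts of the columns of all $U(z_J)$, and let $\mathcal U$ be their real span. Define $\mathcal Y$ in the same way from $\Sigma_B(z_J)U(z_J)$. The Gram matrices of these two collections and the $N$ left-hand sides of (8) consist of at most $8d^2N^2+N$ real numbers. Each of them is a sum over $l$.

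By Carathéodory's theorem for cones, there are weights $\pi_l\ge0$ that leave all these sums unchanged and are supported on a set $\mathcal S$ of at most $8d^2N^2+N$ indices. Let $S_u$ and $S_y$ select the input and output blocks with $l\in\mathcal S$ and multiply them by $\sqrt{\pi_l}$. They are isometric on $\mathcal U$ and $\mathcal Y$, respectively, and $\Sigma_{\mathcal S}S_u=S_y\Sigma_B$.

*Choice of interconnection.* We adapt the lurking-isometry argument of interpolation theory [21]. Let $V_u$ equal $S_u$ on $\mathcal U$ and zero on $\mathcal U^\perp$, and define $V_y$ in the same way. Both are partial isometries. Put
$$\hat{\mathbf K}=\operatorname{diag}(I,V_u)\,\mathbf K\,\operatorname{diag}(I,V_y^\top),\qquad\hat E=\mathcal F_l(\hat{\mathbf K},\Sigma_{\mathcal S}).$$
By (7), the new network has internal response $S_uU(z_J)$ at $z_J$, and $\hat E(z_J)=E(z_J)$. For $z\in J$,
$$E(z)-E(z_J)=K_{12}(I-\Sigma_B(z)K)^{-1}\bigl(\Sigma_B(z)-\Sigma_B(z_J)\bigr)U(z_J).$$
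By (8), this has norm at most $4\delta/(1-\theta)=\varepsilon/2$. The weights preserve (8), so the same bound holds for $\hat E(z)-\hat E(z_J)$. ∎

## IV. The total order of all abstractions

We now let $(\Sigma_B,K)$ describe the complete network. Remove subsystem $l$, and let $E_l$ be the transfer matrix of the remaining network from $y_l$ to $u_l$. This is the interface block $E_{22}$ for the system $\Sigma_l$. It is the only block for which Lemma 1, or the guarantees of [1], require an accurate abstraction. As in [1], we assume that the environments are stable.

**Assumption 1.** Each $E_l$ is well-posed and belongs to $\mathcal{RH}_\infty$.

The environments then share one budget for the lengths of their frequency responses.

**Lemma 8.** If the complete network has margin $b$ and Assumption 1 holds, then
$$\sum_{l=1}^k\frac{\int_{\mathbb T}\|E_l'\|_*\,|dz|}{1+\|E_l\|_\infty^2}\le\frac{2\pi}b\sum_{l=1}^k\deg\Sigma_l.$$

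*Proof.* Let $\Pi_{ll}$ be the diagonal block of $\Pi$ that belongs to block $l$. We first show that
$$\Pi_{ll}\begin{bmatrix}E_l\\I\end{bmatrix}=O,\qquad\begin{bmatrix}I&-E_l\end{bmatrix}\Pi_{ll}=\begin{bmatrix}I&-E_l\end{bmatrix}.\tag{9}$$
It suffices to check these rational identities at a generic point. Consider the vectors in $\mathcal K$ whose blocks $l'\ne l$ lie in the graphs of the $\Sigma_{l'}$. By the definition of $E_l$, their blocks $l$ are exactly the pairs $(E_ly_l,y_l)$.

Let $\iota$ be the inclusion of block $l$, and write such a vector as $\iota v+g$, where block $l$ of $g$ is zero. Then $g$ lies in the graph of $\Sigma_B$, so applying $\Pi$ gives $\Pi\iota v=-g$. Block $l$ of this equation is the first identity. For arbitrary $v$, the vector $(I-\Pi)\iota v$ is of the kind considered, which gives the second.

Differentiating the first identity in (9) and using the second yields
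$$E_l'=-\begin{bmatrix}I&-E_l\end{bmatrix}\Pi_{ll}'\begin{bmatrix}E_l\\I\end{bmatrix}.$$
Hence $\|E_l'\|_*\le(1+\|E_l\|_\infty^2)\|\Pi_{ll}'\|_*$. Deleting off-diagonal blocks does not increase the nuclear norm, so $\sum_l\|\Pi_{ll}'\|_*\le\|\Pi'\|_*$. Now apply Lemma 2 to $\Pi$, whose order is at most $\sum_l\deg\Sigma_l$. ∎

**Theorem 3.** Let the complete network have margin $b$, let Assumption 1 hold, and let every subsystem have at most $d$ inputs and at most $d$ outputs. For each $\varepsilon>0$ there are $\hat E_1,\dots,\hat E_k\in\mathcal{RH}_\infty$ with
$$\|E_l-\hat E_l\|_\infty\le\varepsilon(1+\|E_l\|_\infty^2)\tag{10}$$
and
$$\sum_{l=1}^k\deg\hat E_l\le\frac{c\,d^2}{b\,\varepsilon}\sum_{l=1}^k\deg\Sigma_l.$$

*Proof.* We use Pekarskii's theorem [22]. Let the scalar function $f$ be analytic in the disc with $f'\in\mathcal H_1$, and put $V=\int_{\mathbb T}|f'|\,|dz|$. Then, for each $r\ge1$, some rational function of order at most $r$ is within $cV/r$ of $f$ on the closed disc.

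If $V\le\eta$, a constant is within $\eta$ of $f$. In all cases, therefore, accuracy $\eta$ is reached with order at most $cV/\eta$. For real $f$, the approximant can be made real as in Lemma 7.

Apply this to each entry of $E_l$ with $\eta=\varepsilon(1+\|E_l\|_\infty^2)/d$. This gives (10). The moduli of the entries of $E_l'$ sum to at most $d\|E_l'\|_*$. Summing the orders over the entries and over $l$, and using Lemma 8, proves the order bound. ∎

## V. Worst-case networks

Both lower bounds use scalar all-pass subsystems. Let $\chi:\{0,\dots,N-1\}\to\{\pm1\}$ have at most $n$ sign changes. For $\beta>1$, define
$$\phi_\chi(s)=\chi(0)\prod_{t:\ \chi(t)\ne\chi(t+1)}\frac{\beta^{t+1/2}-s}{\beta^{t+1/2}+s}.$$
This is a stable all-pass function of order at most $n$, and
$$\phi_\chi(\beta^t)\to\chi(t)\quad\text{as }\beta\to\infty.\tag{11}$$
For a power of two $q$, let $H$ be the symmetric orthogonal Hadamard matrix of size $q$, with entries $\pm q^{-1/2}$. In this section, transfer functions are evaluated in the variable $s$.

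### A. A tree of band splitters

Each layer of the following network divides a frequency band into $q$ bands. The splitter is the Hadamard construction of Bernstein and Vazirani [16].

**Theorem 4.** Let $0<b\le\frac12$ and $n,j\ge1$, and let $q$ be the largest power of two with $q\le n+1$. For every $\varepsilon<\theta^{2j-3/2}$, some $E\in\mathbb E(n,b,1)$ has no $\varepsilon$-abstraction of order less than $q^j-1$. Its subsystems can be taken stable and scalar.

*Proof.* Put $N=q^j$. Write $t\in\{0,\dots,N-1\}$ with base-$q$ digits $t_1,\dots,t_j$, most significant first.

For $1\le i<j$, let $D_i$ be diagonal, with entries indexed by a string $a$ of $i-1$ digits and one further digit $m$. The indices $t$ that begin with $a$ form an interval. On this interval put $\chi(t)=\sqrt q\,H_{m,t_i}$, and extend $\chi$ by its end values on both sides. It has at most $q-1\le n$ sign changes. Let $\phi_\chi$ be entry $(a,m)$ of $D_i$. Put
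$$Z_i=(I\otimes H)\,D_i\,(I\otimes q^{-1/2}\mathbf 1),$$
where $\mathbf 1\in\mathbb R^q$ is the vector of ones.

If $t$ begins with $a$, then (11) and $H^2=I$ give $Z_i(\beta^t)e_a\to e_a\otimes e_{t_i}$. Thus $x=Z_{j-1}\cdots Z_1$ satisfies $x(\beta^t)\to e_{t_1\dots t_{j-1}}$. For $j=1$, take $x=1$.

Let $D_j$ be diagonal and indexed by the strings $a$ of $j-1$ digits. Its entry $a$ is $\phi_\chi$, where $\chi(t)=(-1)^t$ on the $q$ indices that begin with $a$, extended as before. Define
$$E=\theta^{2j-3/2}\,x^\top D_j\,x.$$
This is a cascade of $2j-1$ diagonal layers with $2j-2$ constant contractions between them, and a contraction at each end. Assign a factor $\sqrt\theta$ to each layer and to each of the $2j-2$ links. By (2), $E\in\mathbb E(n,b,1)$.

We have $E(\beta^t)\to(-1)^t\theta^{2j-3/2}$. Choose $\beta$ so large that $(-1)^tE(\beta^t)>\varepsilon$ for all $t$. By the maximum principle, every $\varepsilon$-abstraction alternates in sign at these $N$ points. It is therefore nonzero and has at least $N-1$ zeros. ∎

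**Corollary 1.** Let $0<b\le\frac12$ and $0<\varepsilon<1$, and put
$$j_-=\Bigl\lfloor\frac{\log(1/\varepsilon)}{4\operatorname{artanh}b}\Bigr\rfloor,\qquad j_+=\Bigl\lceil\frac{\log(5/(b\varepsilon))}{4\operatorname{artanh}b}\Bigr\rceil.$$
Then
$$\max(2,n/2)^{j_-}-1\le R(\varepsilon,n,b,d)\le d^6(cn)^{j_+}\log(2n).$$
In particular, for fixed $b$ and $d$,
$$\lim_{n\to\infty,\ \varepsilon\to0}\frac{\log R(\varepsilon,n,b,d)}{\log n\,\log(1/\varepsilon)}=\frac1{4\operatorname{artanh}b}.$$

*Proof.* We have $\log(1/\theta)=2\operatorname{artanh}b$. Apply Theorem 1 with $j_+$, and Theorem 4 with $j_-$ when $j_-\ge1$. The difference $j_+-j_-$ is bounded for fixed $b$, which gives the limit. ∎

### B. A ring in which every environment is complex

**Theorem 5.** Let $0<b\le\frac12$ and $0<\varepsilon\le\frac1{250}$, and let $n\ge2$ be even. There is a network of scalar subsystems of order $n$, with margin $b$ and satisfying Assumption 1, in which (10) forces
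$$\deg\hat E_l\ge\frac n{1000\,b\,\varepsilon}\quad\text{for every }l.$$

*Proof.* Let $q$ be the largest power of two with $q\le1/(250\varepsilon)$. Let $L$ be the least positive even integer with $\vartheta:=\theta^L\le\frac19$. Since $\theta\ge\frac13$, we have $\vartheta>\frac1{81}$. Since $\log(1/\theta)\le b\log9$, we have $L\ge1/b$.

Arrange $L$ stages of $q$ subsystems in a ring, and connect consecutive stages by $\sqrt\theta H$. Give each subsystem its own window of $n+1$ consecutive indices $t$, with the windows disjoint. Its transfer function is $\sqrt\theta\,\phi_\chi$, where $\chi$ is $+,-,\dots,+$ on its window and $+$ elsewhere. The network has margin $b$ by (2). By the small-gain theorem, each $E_l$ is stable with $\|E_l\|_\infty\le1$.

Fix $l$. The $l$th diagonal entry of $(I-K\Sigma_B)^{-1}$ equals $(1-E_l\Sigma_l)^{-1}$. It is also a diagonal entry of $(I-\Omega)^{-1}$, where $\Omega$ is the transfer matrix once around the ring from the stage of $l$.

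Consider the window of any of the $Lq/2$ subsystems that lie an odd number of stages from $l$. As $\beta\to\infty$, we have $\Sigma_l(\beta^t)\to\sqrt\theta$ on this window. The limit of $\Omega(\beta^t)$ alternates between $\vartheta I$ and $\vartheta(I-2hh^\top)$, where $h$ is a column of $H$. The limit of $(1-E_l\Sigma_l)^{-1}$ therefore alternates between
$$\frac1{1-\vartheta}\qquad\text{and}\qquad\frac1{1-\vartheta}-\frac{2\vartheta}{q(1-\vartheta^2)}.$$
The two corresponding limits of $E_l$ differ by at least
$$\frac{2\vartheta(1-\vartheta)}{q(1+\vartheta)}>\frac1{51q}>4\varepsilon.$$

Condition (10) allows an error of at most $2\varepsilon$. For large $\beta$, the function $\hat E_l$ must therefore cross the midpoint of these two limits $n$ times in each of the $Lq/2$ windows. Hence $\deg\hat E_l\ge nLq/2$. The result follows from $L\ge1/b$ and $q>1/(500\varepsilon)$. ∎

### C. Key insights from the bounds

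In the worst case, accuracy improves in steps. Fix $b$, $d$ and a non-integer $\alpha>1$, and put $j=\lfloor\alpha\rfloor$. For large $n$, Theorems 1 and 4 place the worst-case error at order $n^\alpha$ between $\theta^{2j+1/2}$ and $5\theta^{2j}/b$.

Only a small fraction of the environments in one network can be much more complex than its subsystems. Take the setting of Theorem 3, with subsystems of order $n$ and $\|E_l\|_\infty\le1$. Each $M$ is a block of $\Pi$, so Lemma 1 applies with $\gamma=1/b$. Abstractions of average order $O(d^2n/(\eta b^2))$ then reproduce the closed-loop interface error within a factor $1\pm5\eta$, for every reduced model whose error is at most $1/b$. This holds for any number of subsystems.

## VI. Conclusion

A stability margin and a bound on the subsystem orders suffice for an environment with boundedly many ports to have an abstraction of size-independent order. We have determined the asymptotic exponent of that order in the worst case. For stable environments and fixed port dimension, we have also determined the total order over all environments up to a constant factor. These results justify the premise of abstracted model reduction for large networks.

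The absolute constants in the upper bounds have not been optimized, and the bounds describe scaling rather than practical orders for small assemblies such as the benchmark of [1]. The margin used is the unstructured one. We make no claim for networks that only satisfy a structured singular value condition.
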